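# OPTIMAL STEP-SIZE ACCELERATION OF THE GRADIENT PROJECTION METHOD FOR QUASI-VARIATIONAL INEQUALITIES WITH A STRONGLY CONVEX POTENTIAL

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider quasi-variational inequalities in a Hilbert space whose operator is the gradient of a smooth strongly convex function with condition number $\kappa$. The projection onto the constraint set is assumed to be $l$-Lipschitz in the state, where $l$ is below the sharp uniqueness threshold $l_*=2\sqrt\kappa/(\kappa+1)$. We prove that the gradient projection method can be accelerated on this whole range by the choice of step sizes alone. For every fixed ratio $l/l_*<1$, a predetermined periodic sequence of steps gives relative accuracy $\varepsilon$ in $O(\kappa^{\vartheta}\log(1/\varepsilon))$ iterations, where $\vartheta=\log 2/\log(1+\sqrt2)\approx0.786$. By known lower bounds for unconstrained minimization, no predetermined sequence has a smaller exponent.

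*Key words:* quasi-variational inequalities, gradient projection method, variable step size, silver step sizes, rate of convergence

## 1. INTRODUCTION

Let $H$ be a real Hilbert space, let $F:H\to H$, and let $C(x)\subset H$ be a nonempty closed convex set for each $x\in H$. We are concerned with the following quasi-variational inequality:

find $x_*\in C(x_*)$ such that
$$\langle F(x_*),y-x_*\rangle\ge0,\quad\forall y\in C(x_*).\tag{1.1}$$

If $C(x)$ does not depend on $x$, then (1.1) is a variational inequality. If in addition $F=\nabla f$ with $f$ convex, it is a minimization problem. For a variable set, (1.1) remains an equilibrium problem even when $F=\nabla f$: the point $x_*$ must minimize $f$ over a set that is determined by $x_*$.

Such problems go back to Bensoussan and Lions [4]. For a strongly monotone Lipschitz operator and a slowly varying set, unique solvability was proved by Noor and Oettli [12] and by Nesterov and Scrimali [11]. Wachsmuth [15] found the sharp condition for potential operators and moving sets. Gradient-type methods for (1.1) were studied in [2,7,10,11,14].

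Jaćimović and Mijajlović [7] point to the choice of step sizes as a possibly decisive matter for the gradient projection method. They obtain an interval of admissible steps, and their bound on the number of iterations is at best linear in the condition number $\kappa$. This leaves the question of how much can be gained by the best choice of steps.

We determine the best exponent of $\kappa$ for smooth strongly convex potentials. If the Lipschitz constant in condition (2.3) below is at most a fixed fraction, less than one, of Wachsmuth's threshold, then the exponent is
$$\vartheta=\frac{\log2}{\log\rho}\approx0.786,\qquad\rho=1+\sqrt2 .$$
This is the "silver" exponent, found for unconstrained minimization by Altschuler and Parrilo [1] and extended to a fixed constraint set by Bok and Altschuler [5]. The lower bound is known [8,9]. Our contribution is the upper bound for (1.1), where the set changes at every iteration. To our knowledge, acceleration by step sizes has not been proved before for quasi-variational inequalities.

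Section 2 contains the assumptions and auxiliary facts. In Section 3 we discuss known step-size rules and define the new one. In Section 4 we prove the rate of convergence and show that the main assumptions are needed.

## 2. PRELIMINARIES

**Definition.** Let $0<\mu\le L$. A mapping $F:H\to H$ is *$(\mu,L)$-potential* if it is $L$-Lipschitz continuous and $F=\nabla f$ for a differentiable $\mu$-strongly convex function $f$. We write $\kappa=L/\mu$.

Such a mapping satisfies, for all $x,y\in H$,
$$f(x)\ge f(y)+\langle F(y),x-y\rangle+\frac1{2L}\|F(x)-F(y)\|^2,\tag{2.1}$$
$$\|F(x)-F(y)\|^2+\mu L\|x-y\|^2\le(L+\mu)\langle F(x)-F(y),x-y\rangle\tag{2.2}$$
(see [3, Theorem 18.15] and [15, Lemma 3.4]). Inequality (2.2) is the assumption on $F$ in [7].

For a nonempty closed convex set $C_0$, we denote by $\mathcal P_{C_0}$ the projection, by $N_{C_0}(x)$ the normal cone at $x\in C_0$, and by $\sigma_{C_0}(u)=\sup_{x\in C_0}\langle u,x\rangle$ the support function. Thus $u\in N_{C_0}(x)$ means that $x\in C_0$ and $\sigma_{C_0}(u)=\langle u,x\rangle$. For each $\alpha>0$, the solutions of (1.1) are the fixed points of $x\mapsto\mathcal P_{C(x)}[x-\alpha F(x)]$.

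On the sets we impose the usual condition [11,12]
$$\|\mathcal P_{C(x)}(z)-\mathcal P_{C(y)}(z)\|\le l\|x-y\|,\quad\forall x,y,z\in H.\tag{2.3}$$
It holds, for example, for a moving set $C(x)=c(x)+C_0$ with an $l$-Lipschitz mapping $c$. We put
$$l_*=\frac{2\sqrt{\mu L}}{L+\mu},\qquad\gamma=1-\frac{l^2}{l_*^2}.$$

**Lemma 1.** *Let $C_1,C_2$ be nonempty closed convex sets with $\|\mathcal P_{C_1}(z)-\mathcal P_{C_2}(z)\|\le\delta$ for all $z$. Then:*

*(a) $\sigma_{C_1}$ and $\sigma_{C_2}$ are finite on the same set, and their difference is $\delta$-Lipschitz on it;*

*(b) if $u_i\in N_{C_i}(x_i)$, then $\langle u_1-u_2,x_1-x_2\rangle\ge-\delta\|u_1-u_2\|$;*

*(c) $\|\mathcal P_{C_1}(z_1)-\mathcal P_{C_2}(z_2)\|^2\le\|z_1-z_2\|^2+\delta^2$ for all $z_1,z_2$.*

*Proof.* The function $e_i(z)=\sup_{x\in C_i}\left(\langle z,x\rangle-\frac12\|x\|^2\right)$ has gradient $\mathcal P_{C_i}$. Hence $u\mapsto(e_1(tu)-e_2(tu))/t$ is $\delta$-Lipschitz for every $t>0$. As $t\to\infty$, its value at $0$ tends to zero, while $e_i(tu)/t$ increases to $\sigma_{C_i}(u)$. This proves (a). Statement (b) follows from
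$$\langle u_1-u_2,x_1-x_2\rangle\ge(\sigma_{C_1}-\sigma_{C_2})(u_1)-(\sigma_{C_1}-\sigma_{C_2})(u_2).$$
For (c), apply (b) to $x_i=\mathcal P_{C_i}(z_i)$ and $u_i=z_i-x_i$:
$$\|z_1-z_2\|^2\ge\|x_1-x_2\|^2-2\delta\|u_1-u_2\|+\|u_1-u_2\|^2\ge\|x_1-x_2\|^2-\delta^2.\qquad\square$$

**Theorem 1.** *Let (2.2) and (2.3) hold with $l<l_*$. Then (1.1) has a unique solution $x_*$. For $\alpha=2/(L+\mu)$, the iterates $x_{k+1}=\mathcal P_{C(x_k)}[x_k-\alpha F(x_k)]$ satisfy*
$$\|x_k-x_*\|^2\le(1-\gamma/\kappa)^k\|x_0-x_*\|^2 .$$

*Proof.* By (2.2), the mapping $I-\alpha F$ is Lipschitz with constant $q=(L-\mu)/(L+\mu)$. By Lemma 1(c), the squared Lipschitz constant of the iteration mapping is at most $q^2+l^2=1-\gamma l_*^2\le1-\gamma/\kappa$. The contraction principle applies. $\square$

For potential operators and moving sets, unique solvability under $l<l_*$ is due to Wachsmuth [15, Lemma 3.5].

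## 3. PROJECTION GRADIENT METHODS WITH VARIABLE STEPS

The method under study is the following one (Algorithm 3.2 in [7]).

**Algorithm 3.1**
**Data:** $x_0\in H$ and a sequence of positive numbers $(\alpha_k)$.
**Step 0:** Set $k=0$.
**Step 1:** Compute $x_{k+1}=\mathcal P_{C(x_k)}[x_k-\alpha_kF(x_k)]$.
**Step 2:** Increase $k$ by one and return to Step 1.

For moving sets, Jaćimović and Mijajlović [7] analyze this method and its relaxation under (2.2) and $l<l_*/3$. Their best factor for the squared error is $1-(l_*^2/3-3l^2)$. Like Theorem 1, this gives at best order $\kappa$ iterations for halving the error. Quadratic functions show that no constant step does better.

For $C(x)\equiv H$, Altschuler and Parrilo [1] reduced $\kappa$ to $\kappa^\vartheta$ by a recursive sequence in which two blocks of steps are separated by one long step. General rules for joining blocks were given by Grimmer, Shu and Wang [6] and by Zhang and Jiang [16]. Bok and Altschuler [5] obtained the same exponent for projected and proximal gradient descent.

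These proofs add up inequalities for one fixed convex function, and problem (1.1) does not supply such a function. The motion of the set also cannot be treated by accumulating an error of size $l$ at each step, because a block has about $\kappa^{0.786}$ steps and $l$ may be of order $\kappa^{-1/2}$.

We keep the recursive pattern of [1], shorten the long steps slightly, and stop the recursion at a level that depends on $\gamma$.

**Algorithm 3.2**
**Data:** $x_0\in H$, the constant $L$ and an integer $J\ge0$.
**Step 0:** Let $\pi_0$ be the list with the single entry $1/2$, and set $T_0=1/2$.
**Step 1:** For $j=0,\dots,J-1$ set
$$t_j=\sqrt2-1-\frac{1.19^{\,j-J}}{250},\qquad\pi_{j+1}=(\pi_j,\ t_jT_j,\ \pi_j),\qquad T_{j+1}=(2+t_j)T_j .$$
**Step 2:** Run Algorithm 3.1, where $(L\alpha_k)$ is the periodic repetition of $\pi_J$.

The list $\pi_j$ has $2^{j+1}-1$ entries, their sum is $T_j$, and the last one is $1/2$. Since $\sum_{j<J}1.19^{\,j-J}<6$, we have
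$$0.41\le t_j<\sqrt2-1,\qquad0.49\,\rho^J\le T_J\le0.5\,\rho^J.\tag{3.1}$$

## 4. MAIN RESULTS

**Theorem 2.** *There are absolute constants $c_0,c_1,K>0$ with the following property. Let $F$ be $(\mu,L)$-potential, and let $C$ have nonempty closed convex values and satisfy (2.3) with $l<l_*$. Let $x_*$ be the solution of (1.1) and let $x_0\in H$ be arbitrary.*

*(a) Suppose that $c_0\gamma^2\kappa\ge1$. Let $J$ be the largest integer with $\rho^J\le c_0\gamma^2\kappa$, and let $n=2^{J+1}-1$. Then the sequence generated by Algorithm 3.2 converges to $x_*$, and*
$$\|x_{mn}-x_*\|^2\le\frac K\gamma\,e^{-c_1\gamma^3m}\,\|x_0-x_*\|^2,\quad m\ge0.\tag{4.1}$$

*(b) Use these steps if $c_0\gamma^2\kappa\ge1$, and $\alpha_k\equiv2/(L+\mu)$ otherwise. Then for each $\varepsilon\in(0,1)$ we have $\|x_k-x_*\|\le\varepsilon\|x_0-x_*\|$ at an index $k$ that depends only on $\kappa,\gamma,\varepsilon$ and satisfies*
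$$k\le K\,\kappa^{\vartheta}\,\gamma^{2\vartheta-3}\log\frac2{\gamma\varepsilon}.\tag{4.2}$$

The proof has three parts. First we introduce a function of two arguments that replaces differences of objective values. Next we estimate the effect of one period $\pi_J$. Finally we construct a Lyapunov function that decreases from period to period.

Dividing $f$ by $L$, we assume in the proof that $L=1$. Then $\mu=1/\kappa$ and $l^2\le4\mu$. The symbol $O(A)$ denotes a quantity bounded in modulus by an absolute constant times $A$.

A *state* is a triple $(x,u_x,x^-)$ such that
$$u_x\in N_{C(x^-)}(x),\qquad\|x-x^-\|\le\|G_x\|,\qquad\text{where }G_x=F(x)+u_x .$$
We denote a state by its first entry and write $\sigma_x=\sigma_{C(x^-)}$. The solution defines the state $(x_*,-F(x_*),x_*)$, with $G_{x_*}=0$. For two states put
$$\Phi(z,x)=f(z)-f(x)+\sigma_z(u_z)-\sigma_x(u_z).$$
This number is finite by Lemma 1(a), and $\Phi(x,x)=0$.

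**Lemma 2.** *For any states $x,y,z$,*
$$\Phi(z,x)\le\langle G_z,z-x\rangle-\tfrac12\|F(z)-F(x)\|^2,\tag{4.3}$$
$$|\Phi(z,x)-\Phi(z,y)-\Phi(y,x)|\le l\|x^--y^-\|\,\|u_z-u_y\|.\tag{4.4}$$
*Further, let $z$ be a state, $y\in H$ and $\alpha>0$. Put*
$$y'=\mathcal P_{C(y)}[y-\alpha F(y)],\qquad v=(y-y')/\alpha,\qquad u'=v-F(y),$$
$$r(z)=\tfrac12\|F(z)-F(y)\|^2-l\|z^--y\|\,\|u_z-u'\|.$$
*If $\alpha=1/2$, then $(y',u',y)$ is a state and*
$$\Phi(z,y')\ge\langle v,z-y'\rangle-\tfrac14\|v\|^2+\tfrac14\|G_{y'}\|^2+r(z).\tag{4.5}$$
*If $y$ is a state, then for every $\alpha>0$*
$$\Phi(z,y)\ge\langle v,z-y\rangle-\alpha\langle G_y-v,v\rangle+r(z)-l\|G_y\|\,\|u_z-u_y\|.\tag{4.6}$$

*Proof.* Inequality (4.3) follows from (2.1), because $\sigma_z(u_z)=\langle u_z,z\rangle$ and $\sigma_x(u_z)\ge\langle u_z,x\rangle$. The left side of (4.4) equals $|(\sigma_y-\sigma_x)(u_z)-(\sigma_y-\sigma_x)(u_y)|$, so Lemma 1(a) gives (4.4).

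Write $\sigma'=\sigma_{C(y)}$. Since $u'\in N_{C(y)}(y')$, Lemma 1(a) yields
$$\sigma_z(u_z)-\sigma'(u_z)\ge\langle u',z-y'\rangle-l\|z^--y\|\,\|u_z-u'\|.$$
Adding (2.1), we get
$$f(z)-f(y)+\sigma_z(u_z)-\sigma'(u_z)\ge\langle v,z-y'\rangle+\langle F(y),y'-y\rangle+r(z).\tag{4.7}$$

Let $\alpha=1/2$ and $w=F(y')-F(y)$. Then $G_{y'}=v+w$ and $\|w\|\le\|v\|/2$. Hence $\|G_{y'}\|\ge\|v\|/2=\|y'-y\|$, and $y'$ is a state. By (2.1),
$$f(y)-f(y')+\langle F(y),y'-y\rangle\ge\tfrac12\langle w,v\rangle+\tfrac12\|w\|^2\ge\tfrac14\|v+w\|^2-\tfrac14\|v\|^2 .$$
Together with (4.7), this gives (4.5).

If $y$ is a state, Lemma 1(a) gives
$$\sigma'(u_z)-\sigma_y(u_z)\ge\langle u_y,y'-y\rangle-l\|G_y\|\,\|u_z-u_y\|.$$
Adding this to (4.7) and using $y'=y-\alpha v$, we obtain (4.6). $\square$

Every list $\pi_j$ ends with the step $1/2$. Therefore the point produced by $\pi_j$ is a state, whatever the starting point is.

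**Lemma 3.** *There are absolute constants $\nu_0>0$ and $K_0\ge1$ with the following property. Suppose that $\nu:=\mu T_J\le\nu_0$. Let the steps $\pi_J$ lead from $x_0\in H$ to the state $x$, and put $V=(x_0-x)/T_J$. Then for every state $z$*
$$\Phi(z,x)\ge\langle V,z-x\rangle-\tfrac58T_J\|V\|^2+\tfrac14T_J\|G_x\|^2-K_0\mu\|z-x\|^2-\tfrac1{16}\|G_z\|^2.\tag{4.8}$$

*Proof.* We will choose absolute constants $\eta\in(0,1]$, $M\ge1$ and $\beta\in(0,1/8]$, in this order. In this proof the constants in $O(\cdot)$ do not depend on them. Put $\nu_0=\eta^2\beta^2/4$ and
$$a_j=\frac{4\nu}{\eta^2\beta}\,2.02^{\,j-J},\qquad b_j=\beta\,1.19^{\,j-J},\qquad0\le j\le J.$$
We have $l^2T_j\le4\nu\cdot2.41^{\,j-J}$ and $2.02\cdot1.19<2.41$. Hence
$$a_j\le b_j\le1,\qquad l^2T_j\le\eta^2a_jb_j.\tag{4.9}$$

We prove the following claim by induction on $j$. *If $\pi_j$ leads from any $x_0\in H$ to the state $x$, then for every state $z$*
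$$\begin{aligned}2T_j\Phi(z,x)\ge{}&\|x-z\|^2-\|x_0-z\|^2+T_j^2\|G_x\|^2-a_j\|z-x\|^2\\&-b_j\left(\|x_0-x\|^2+T_j\|G_z\|^2+MT_j^2\|G_x\|^2\right).\end{aligned}\tag{4.10}$$

The terms containing $l$ will be estimated by a consequence of (4.9) and Young's inequality: for all $d,g,h\ge0$,
$$T_j\,l\,d\,(h+g)\le\tfrac1{20}T_jh^2+5T_jl^2d^2+T_jl\,dg\le\tfrac1{20}T_jh^2+6\eta\,(a_jd^2+b_jT_jg^2).\tag{4.11}$$

*The case $j=0$.* Apply (4.5) with $y=x_0$ and $v=2(x_0-x)$. Its first three terms on the right add up to the first three terms on the right of (4.10). Next use (4.11) with $h=\|F(z)-F(x_0)\|$ and
$$d=\|z-x\|+\|G_z\|+\|x_0-x\|,\qquad g=\|G_z\|+2\|x_0-x\|.$$
It gives
$$r(z)\ge-O(\eta)\left(a_0\|z-x\|^2+b_0\|x_0-x\|^2+b_0T_0\|G_z\|^2\right).$$
So (4.10) holds for $j=0$ if $\eta$ is small enough.

*The passage from $j$ to $j+1$.* We omit the index $j$ in $T_j,t_j,a_j,b_j$. The first copy of $\pi_j$ leads from $x_0$ to a state $y$. The step $tT$ leads from $y$ to a point $y'=y-tTv$. The second copy leads from $y'$ to a state $x$. Put
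$$P=TG_y,\quad Q=Tv,\quad R=y'-x,\quad Z=TG_x,\quad\Delta=T\Phi(y,x),\quad e=\langle P-Q,Q\rangle,$$
$$N^2=\|P\|^2+\|Q\|^2+\|R\|^2+\|Z\|^2,\qquad\Omega(z)=a\|z-x\|^2+bT\|G_z\|^2+bN^2 .$$
Note that $y-x=tQ+R$. Since $T\ge1/2$ and $a\le b$, both $\Omega(x)$ and $\Omega(y)$ are $O(bN^2)$.

Each of the numbers $\|z^--y\|$, $\|G_y\|$, $\|x^--y^-\|$ is at most $d=\|z-x\|+\|G_z\|+6N$. Each of $\|u_z-u'\|$, $\|u_z-u_y\|$ is at most $h+g$, where now $h=\|F(z)-F(y)\|$ and $g=\|G_z\|+N/T$. Also $ad^2+bTg^2=O(\Omega(z))$. Thus (4.6), (4.4) and (4.11) give, for every state $z$,
$$T\Phi(z,y)\ge\langle Q,z-y\rangle-te+\tfrac25Th^2-O(\eta)\Omega(z),\tag{4.12}$$
$$T\Phi(z,x)\ge T\Phi(z,y)+\Delta-\tfrac1{20}Th^2-O(\eta)\Omega(z).\tag{4.13}$$

Now add (4.10) for the first copy, (4.10) for the second copy, (4.12) multiplied by $2t$, and (4.13) multiplied by $2(1+t)$. The terms with $\Phi(z,y)$ cancel. The coefficient of $Th^2$ is $\frac45t-\frac1{10}(1+t)>0$, so this term can be dropped. We also use
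$$2t\langle Q,z-y\rangle=\|y'-z\|^2-\|y-z\|^2-t^2\|Q\|^2,$$
$$\|z-y\|^2\le1.01\|z-x\|^2+O(N^2),\qquad\|x_0-y\|^2\le1.01\|x_0-x\|^2+O(N^2).$$
Fix $\eta$ so small that the case $j=0$ holds and the total factor $O(\eta)$ in this sum is at most $0.01$. We obtain
$$\begin{aligned}2T_{j+1}\Phi(z,x)\ge{}&\|x-z\|^2-\|x_0-z\|^2-2.02\,a\|z-x\|^2-1.01\,b\|x_0-x\|^2\\&-2.01\,bT\|G_z\|^2+E-bM(\|P\|^2+\|Z\|^2)-O(bN^2),\end{aligned}$$
where
$$E=2(1+t)\Delta+\|P\|^2+\|Z\|^2-t^2\|Q\|^2-2t^2e .$$
Since $a_{j+1}=2.02a$, $b_{j+1}=1.19b$ and $b_{j+1}T_{j+1}\ge2.01\,bT$, it remains to prove that
$$E-bM(\|P\|^2+\|Z\|^2)-O(bN^2)\ge(1-1.19\,bM)(2+t)^2\|Z\|^2.\tag{4.14}$$

Define
$$\begin{aligned}s_1&=2\Delta-2t\langle Q,R\rangle-\|R\|^2-\|Z\|^2,\\ s_2&=\|R\|^2-\|Z\|^2,\\ s_3&=2t\|Q\|^2+2\langle Q,R\rangle+2te-2\Delta .\end{aligned}$$
Inequality (4.10) for the second copy, with $z=y$ and with $z=x$, gives
$$s_1,\ s_2\ge-bM\|Z\|^2-O(bN^2).$$
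The sum of (4.12) and (4.13) with $z=x$ gives $s_3\ge-O(bN^2)$. Inequality (4.12) with $z=y$ gives $e\ge-O(bN^2)$.

Put $\lambda=1-2t-t^2$. Substituting $\|P\|^2=\|Q\|^2+2e+\|P-Q\|^2$ and comparing coefficients, we find the identity
$$\begin{aligned}E={}&(2+t)^2\|Z\|^2+(2+t)s_1+(1+3t+t^2)s_2+s_3+2(1-t-t^2)e\\&+\|P-Q\|^2+\lambda\|Q-R\|^2 .\end{aligned}\tag{4.15}$$
All its coefficients are positive. The shortening of the middle step gives
$$1\ge\lambda=2-(1+t)^2\ge\frac{1.19^{\,j-J}}{100}=\frac b{100\beta}.$$

Let $Y=\max\{s_2,0\}+\|P-Q\|^2+\|Q-R\|^2$. The coefficients of $s_1$ and $s_2$ in (4.15) add up to $(2+t)^2-1$. Therefore
$$E\ge(2+t)^2\|Z\|^2-bM\left((2+t)^2-1\right)\|Z\|^2+\lambda Y-O(bN^2).$$
From $\|R\|^2\le\|Z\|^2+Y$ we get $\|P\|^2\le1.01\|Z\|^2+O(Y)$ and $N^2=O(\|Z\|^2+Y)$. Hence, for an absolute constant $K_1\ge1$ independent of $M$ and $\beta$, the left side of (4.14) is at least
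$$(1-bM)(2+t)^2\|Z\|^2-b(1.01M+K_1)\|Z\|^2+(\lambda-K_1Mb)Y .$$
Choose $M=12K_1$ and $\beta=1/(100K_1M)$. Then $\lambda\ge K_1Mb$, and
$$1.01M+K_1\le1.1M\le0.19\,(2+t)^2M .$$
This proves (4.14) and completes the induction.

Finally, divide (4.10) for $j=J$ by $2T_J$ and use
$$\|x-z\|^2-\|x_0-z\|^2=2T_J\langle V,z-x\rangle-T_J^2\|V\|^2.$$
Since $\beta\le1/8$ and $\beta M\le1/2$, we get (4.8) with $K_0=2/(\eta^2\beta)$. $\square$

*Proof of Theorem 2.* (a) Write $T=T_J$ and $\nu=\mu T$. By (3.1),
$$c_0\gamma^2/5\le\nu\le c_0\gamma^2/2 .$$
We take $c_0\le1$ small enough for Lemma 3 to apply, and decrease it finitely many times below. Since $T\ge1/2$, we have $\mu\le2\nu$ and $l=O(\sqrt\nu)$.

For a state $x$ put
$$\psi(x)=-\Phi(x_*,x)+\tfrac14T\|G_x\|^2 .$$
By (4.3), $\psi(x)\ge\frac12\|F(x)-F(x_*)\|^2+\frac18\|G_x\|^2$. In particular,
$$\psi(x)\ge0,\qquad\|u_x-u_{x_*}\|\le4\sqrt{\psi(x)}.\tag{4.16}$$

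Consider one period, leading from a point $y$ to a state $x$, and put
$$V=\frac{y-x}T,\qquad D=\|x-x_*\|,\qquad S=\mu D^2+\frac{\|V\|^2}\mu .$$
Inequality (4.8) with $z=x$ and with $z=x_*$ gives
$$\|G_x\|^2\le5\|V\|^2,\qquad\psi(x)\le\langle V,x-x_*\rangle+\tfrac58T\|V\|^2+K_0\mu D^2.\tag{4.17}$$
In particular, $\psi(x)=O(S)$.

*The change of $\psi$.* Suppose that $y$ is a state, as it is in every period after the first. Inequality (4.8) with $z=y$ reads
$$\Phi(y,x)\ge\left(\tfrac38-K_0\nu\right)T\|V\|^2+\tfrac14T\|G_x\|^2-\tfrac1{16}\|G_y\|^2 .$$
By (4.17), $\|x^--y^-\|\le6T\|V\|+\|G_y\|$. Hence (4.4) and (4.16) show that $\Phi(x_*,x)-\Phi(x_*,y)$ differs from $\Phi(y,x)$ by at most
$$4l\left(6T\|V\|+\|G_y\|\right)\sqrt{\psi(y)}\le\tfrac18T\|V\|^2+\tfrac1{16}\|G_y\|^2+O(\nu)\psi(y).$$
For small $c_0$, these inequalities and $T/4\ge1/8$ give
$$\psi(x)+\tfrac18T\|V\|^2\le(1+O(\nu))\psi(y).$$
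Thus $\psi(y)\ge\psi(x)+\frac1{16}T\|V\|^2-O(\nu)\psi(x)$. By (4.17),
$$\nu\psi(x)\le T\left(\mu D\|V\|+\nu\|V\|^2+K_0\mu^2D^2\right).$$
Young's inequality now yields, for small $c_0$,
$$\psi(y)\ge\psi(x)+\tfrac1{32}T\|V\|^2-O(\mu^2TD^2).\tag{4.18}$$

*The change of the distance.* We compare the period with an implicit step. Let $\tau=1/(2K_0\mu)$, which is at least $1$ for small $c_0$. The mapping
$$w\mapsto F(w)+(w-x)/\tau-V$$
is $(\mu+1/\tau,\,1+1/\tau)$-potential. Its condition number is at most $\kappa$, so its threshold is at least $l_*$. By Theorem 1, problem (1.1) with this operator has a solution $z$. It defines a state with
$$z^-=z,\qquad G_z=V+W,\qquad W=(x-z)/\tau .$$
Combining (4.3) and (4.8) for this state, we get
$$\tfrac12\tau\|W\|^2\le\tfrac58T\|V\|^2+\tfrac18\left(\|V\|^2+\|W\|^2\right).$$
Consequently,
$$\|G_z-V\|=O(\sqrt\nu)\|V\|,\qquad\|z-x\|=O(\sqrt\nu)\|V\|/\mu.\tag{4.19}$$

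Put $d=\|z-x_*\|$ and $h=\|F(z)-F(x_*)\|$. We use (2.2) and Lemma 1(b), and then minimize over $h$ as in [15, Lemma 3.5]:
$$\langle G_z,z-x_*\rangle\ge\frac{h^2+\mu d^2}{1+\mu}-ld\,(h+\|G_z\|)\ge\frac{\gamma\mu}{1+\mu}d^2-ld\|G_z\|.$$
We have $D\le\sqrt{S/\mu}$ and $\|V\|\le\sqrt{\mu S}$. So, by (4.19), each of the quantities
$$\langle G_z,z-x_*\rangle-\langle V,x-x_*\rangle,\qquad\mu d^2-\mu D^2,\qquad ld\|G_z\|$$
is $O(\sqrt\nu\,S)$. It follows that $\langle V,x-x_*\rangle\ge\frac12\gamma\mu D^2-O(\sqrt\nu\,S)$. Since $y=x+TV$,
$$\|y-x_*\|^2\ge D^2+T\left(\gamma\mu D^2-O(\sqrt\nu\,S)\right).\tag{4.20}$$

*The Lyapunov function.* Let $K_2\ge1$ bound the absolute constants in (4.18) and (4.20). It does not change when $c_0$ is decreased. Put
$$\omega=\frac\gamma{2K_2},\qquad\mathcal L(x)=\|x-x_*\|^2+\frac\omega\mu\,\psi(x).$$
We now fix $c_0$ so small that also $K_2\sqrt\nu\le\omega/64$. This is possible because $\nu\le c_0\gamma^2$. Then (4.18) and (4.20) give
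$$\mathcal L(y)-\mathcal L(x)\ge T\left(\frac\gamma2\mu D^2+\frac\omega{32}\frac{\|V\|^2}\mu-K_2\sqrt\nu\,S\right)\ge\frac{\omega TS}{64}.$$
Moreover, $\mu\mathcal L(x)=O(S)$ and $\nu\ge c_0\gamma^2/5$. Hence, for an absolute constant $c_1>0$,
$$\mathcal L(x)\le e^{-c_1\gamma^3}\mathcal L(y)\tag{4.21}$$
in every period after the first.

For the first period put $D_0=\|x_0-x_*\|$. The second inequality in (4.17) gives
$$T\psi(x)\le D_0D-D^2+\tfrac58(D_0+D)^2+K_0\nu D^2\le-\tfrac18D^2+O(D_0^2),$$
where we used $K_0\nu\le1/8$. Thus $D^2+T\psi(x)=O(D_0^2)$, and
$$\mathcal L(x_n)=O(1+\omega/\nu)D_0^2=O(D_0^2/\gamma).$$
With (4.21), this proves (4.1). Each of the finitely many iteration mappings in a period is Lipschitz and fixes $x_*$, so the whole sequence converges.

(b) In the case (a) we have $n\le2\rho^{\vartheta J}\le2(\gamma^2\kappa)^\vartheta$. By (4.1), $O(\gamma^{-3}\log(2/(\gamma\varepsilon)))$ periods are sufficient, which gives (4.2). If $c_0\gamma^2\kappa<1$, then by Theorem 1 it is enough to make $\lceil(2\kappa/\gamma)\log(1/\varepsilon)\rceil$ iterations. In this case $\kappa^{1-\vartheta}=O(\gamma^{2\vartheta-2})$, and (4.2) follows again. $\square$

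We finish by explaining in what sense Theorem 2 is sharp.

*The exponent.* The mapping $C(x)\equiv H$ satisfies (2.3) for every $l$, and for it Algorithm 3.1 is gradient descent. Jeong and Hong [8] proved that, for smooth strongly convex functions in unrestricted dimension, the bound $\kappa^\vartheta\log(1/\varepsilon)$ is optimal up to a constant factor among predetermined step sequences. An almost matching lower bound was obtained earlier by Liu and Ye [9]. So for fixed $\gamma$ the exponent in (4.2) cannot be lowered. Methods that store additional vectors, such as inertial ones, are not subject to this lower bound.

*The range of $l$.* For $\mu<L$ and $l=l_*$, unique solvability can fail for a linear potential operator and a moving set in $\mathbb R^2$ [15, Theorem 3.7].

*The potential.* Condition (2.2) alone does not permit acceleration, even for the relaxed method of [7]. The next statement is an instance of Zarantonello's lemma (see [13]).

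**Theorem 3.** *Let $0<\mu<L$, $H=\mathbb R^2$ and $C(x)\equiv H$. For any real sequences $(h_k)$, $(\alpha_k)$ and any $m\ge1$, there is a linear mapping $F$ satisfying (2.2) for which the iterates*
$$x_{k+1}=(1-h_k)x_k+h_k\mathcal P_{C(x_k)}[x_k-\alpha_kF(x_k)]$$
*satisfy $\|x_m-x_*\|\ge\left(\frac{\kappa-1}{\kappa+1}\right)^m\|x_0-x_*\|$.*

*Proof.* Identify $\mathbb R^2$ with $\mathbb C$ and put $\zeta_0=(L+\mu)/2$. If $|\zeta-\zeta_0|=(L-\mu)/2$, then $F(x)=\zeta x$ satisfies (2.2) and $x_*=0$. Also $x_m=p(\zeta)x_0$, where $p(\zeta)=\prod_{k<m}(1-h_k\alpha_k\zeta)$. The function $p(\zeta)/(\zeta-\zeta_0)^m$ is holomorphic outside this circle, including at infinity, and has modulus $\zeta_0^{-m}$ at $0$. By the maximum principle, $|p(\zeta)|\ge\left(\frac{L-\mu}{L+\mu}\right)^m$ at some point of the circle. $\square$

## CONCLUSION

For quasi-variational inequalities with a smooth strongly convex potential, under condition (2.3) with a fixed ratio $l/l_*<1$, step sizes alone reduce the cost of the gradient projection method from order $\kappa$ to order $\kappa^\vartheta$. Thus the dependence of the constraint on the solution does not change the best exponent attainable by predetermined steps.

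The steps require knowledge of $\mu$, $L$ and a bound on $l$. The absolute constants have not been optimized, so the gain is established only for large $\kappa$. We do not know whether the dependence on $\gamma$ in (4.2) is the best possible.
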